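# The Scores of Breiman's Random Forest Are Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests average deeply grown trees, and the averaging is expected to cancel the overfitting of the individual trees. Whether the original algorithm converges to the true class probabilities has remained open even for uniformly distributed features. We show that it does not. Let the features be uniform on $[0,1]^d$, where $d\ge2$, and let each label be positive with a small constant probability $\eta$. Grow CART trees to a fixed node size, trying fewer than $d$ features at each node, as Breiman's defaults do. We prove that the mean score of a tree is at most $(1-c)\eta$ with overwhelming probability, where $c>0$ depends only on $d$. Hence the Euclidean distance between the forest and the true labels stays bounded away from its optimum, however many instances and trees are used. Subsampling, pruning the ensemble and convex reweighting do not remove the bias. We also prove that, in this model, the forest is consistent for every $\eta$ if and only if the node size tends to infinity.

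## 1 Introduction

Wu and Ding (2021) represent the scores of a classifier on a dataset as a point, and measure performance by the Euclidean distance to the ideal point of true labels. Majority voting takes the centroid of the component classifiers. They show that adding components helps on average, and their experiments with random forests show the distance falling as trees are added. They do not determine the level to which it falls.

For the forest of Breiman (2001), this leads to the problem of consistency, a central problem in the theory of ensembles (Biau and Scornet, 2016). Existing positive results stop the trees early, separate the choice of splits from the labels that are averaged, or make an unverified assumption. The original algorithm does none of these. We consider four questions about it.

1. With unlimited data and trees, does the forest attain the smallest possible distance?
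2. If not, does subsampling help?
3. Does selecting or reweighting the trees help?
4. Which parameter has to change?

The first three answers are negative, already for uniform features and a constant class probability (Theorem 8 and its corollaries). The parameter that has to change is the node size (Theorem 9). Regression and classification trees make the same splits on 0/1 labels, so the results also show that Breiman's regression forest is inconsistent.

The bias has a geometric cause. A tree isolates a rare positive instance with two parallel cuts. Random feature selection often forces a cut in another direction between those two, and this removes part of the space that the instance would have received. The difficulty is that the data in a deep node have been conditioned by all earlier splits. We handle this by showing that almost all of the space lies in nodes of bounded size that are cheap to describe.

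Section 2 reviews earlier work. Section 3 sets up the framework and proves the results. Section 4 returns to the four questions, and Section 5 concludes.

## 2 Related work

Scornet, Biau and Vert (2015) proved consistency for additive models with uniform features and Gaussian noise. One of their theorems limits the number of leaves. The other allows fully grown trees on small subsamples, but needs a hypothesis on how the partition depends on the labels. Chi et al. (2022) and Klusowski and Tian (2024) treated trees of limited depth. Wager and Athey (2018) treated honest trees, whose splits do not use the labels that are averaged.

Arnould, Boyer and Scornet (2023) showed that fully grown median forests can be consistent. Lin and Jeon (2006) gave a lower bound of order $(\log n)^{-(d-1)}$ on the mean squared error of non-adaptive forests with bounded leaves. This bound tends to zero, so it leaves consistency possible.

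Biau, Devroye and Lugosi (2008) showed that Breiman's classifier is not universally consistent. They used specially supported distributions, such as data on a line, where a fully grown tree is a nearest neighbour rule. Tang, Garreau and von Luxburg (2018) proved inconsistency for certain label-independent trees. Cattaneo, Klusowski and Tian (2022) proved pointwise failures of adaptive trees near the boundary of the feature space. Phelps, Lizotte and Woolford (2025) studied the bias of trees on imbalanced data, including samples with one positive instance. To our knowledge, no earlier result gives a non-vanishing integrated error for Breiman's forest with uniform features in dimension at least two.

Voting over empirical risk minimizers is well understood in the realizable setting (Larsen, 2023; Rawal and Zhivotovskiy, 2026). That theory concerns a class of fixed VC dimension and does not cover fully grown trees.

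Our proof uses three older ideas. Optimal splits occur at class boundaries (Fayyad and Irani, 1992). Split criteria on pure noise are governed by the law of the iterated logarithm (Breiman et al., 1984). A union bound over small subsamples controls data-dependent choices (Littlestone and Warmuth, 1986).

## 3 The geometric framework

Table 1: Main notation

| Symbol | Meaning |
|---|---|
| $n,\ b,\ m$ | Number of instances, bag size, number of trees |
| $d,\ k,\ \ell$ | Number of features, features tried per node, node size |
| $\eta$ | Probability of the positive class |
| $\lambda$ | $(1-\eta)/\eta$ |
| $P$ | Volume of the rescaled cube |
| $\lvert D\rvert$ | Volume of a region $D$ |
| $a(D)$ | Weight of the positives in $D$ |
| $t(D)$ | $\eta$ times the total weight in $D$ |

The training set has $n$ independent instances. The features are uniform on $[0,1]^d$. Independently of them, the label is 1 (positive) with probability $\eta$ and 0 (negative) otherwise.

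**Definition 1 (Tree).** The bag is either a bootstrap sample, with $b=n$, or $b\le n$ instances drawn without replacement. The weight of an instance is its multiplicity in the bag.

A node is a leaf if it is pure or has size at most $\ell$. Size may be counted with or without multiplicity. At any other node, $k$ coordinates are drawn uniformly at random. Among the splits along them, the tree takes one with the largest decrease in weighted squared error, or equivalently in Gini impurity. Ties are broken using only the coordinates and ranks of the tied splits and fresh randomness. The threshold is the midpoint between the two neighbouring instances.

The region that the thresholds assign to a node is its *cell*. The score $h(x)$ is the weighted fraction of positives in the leaf whose cell contains $x$.

Let $V$ be the total volume of the leaf cells that contain a positive. Then $\int h\le V$. This also holds if each leaf outputs its majority label.

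Let $F$ be the score of a forest. On a test set, with score vectors $(F,1-F)$, the expected squared distance to the ideal point, per instance, is

$$2\eta(1-\eta)+2\,\mathbb E\int (F-\eta)^2 .$$

The first term is unavoidable. The forest is *consistent* if the second tends to zero.

**Example 1.** Take $d=2$, $k=1$ and $\ell=1$, with one positive and a large number $M$ of negatives. Each cut passes next to the positive and leaves it in the smaller part. It is isolated as soon as a coordinate is drawn for the second time.

With probability $3/4$ the two isolating cuts are consecutive. Each then contributes half of an empty strip of mean area about $1/M$. Otherwise a perpendicular cut comes between them and shortens the first strip, on average to a quarter of its length. The expected area of the leaf is therefore about

$$\Big(\frac34+\frac14\cdot\frac{1+1/4}{2}\Big)\frac1M=\frac{29}{32M}.$$

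This example only illustrates the mechanism. The proofs do not use it. □

We work with a Poisson version of the bag. Rescale the cube to have volume $P$. Let the positives and negatives be independent Poisson processes of intensities $1$ and $\lambda$, with independent weights distributed as $W$.

- For subsampling, $W=1$ and $P=\eta b$.
- For the bootstrap, $W$ is Poisson(1) conditioned to be positive, and $P=(1-e^{-1})\eta n$.

In both cases $W\ge1$ has all exponential moments. Put $\omega=\mathbb EW$.

An event holds *with overwhelming probability* (w.o.p.) if, for some $\beta>0$, it fails with probability at most $e^{-\beta P}$ for all large $P$. Such statements transfer to the actual bag. For subsampling, condition on having $b$ points. For the bootstrap, start from Poisson($n$) points with Poisson(1) weights, and condition on having $n$ points of total weight $n$. Both conditions have probability at least a constant times $1/b$.

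Almost surely no two points share a coordinate, and w.o.p. there are at most $2P$ positives. Until Section 3.3 we assume $\eta\le1/2$.

**Theorem 1.** Suppose that a node $A$ is split.

(a) At least one of the two neighbours of the threshold is positive.

(b) Put $\mu=a(A)/t(A)$ and $g_\mu(D)=(a(D)-\mu t(D))^2/t(D)$. Let $D$ be a child, and let $D'$ be obtained by extending $D$ inside $A$ along the split coordinate. Then $g_\mu(D)\ge g_\mu(D')$.

Proof: (a) The split maximizes
$$\frac{a^2}{t}+\frac{(a(A)-a)^2}{t(A)-t},$$
where $a,t$ belong to the lower child. If both neighbours are negative, moving the threshold one place in either direction leaves $a$ unchanged. The expression is strictly convex in $t$, so one of the moves increases it. That move cannot give the trivial split, whose value is the minimum. This contradicts optimality.

(b) The decrease in squared error is $\eta\,g_\mu(D)\,t(A)/(t(A)-t(D))$. The last factor grows when $D$ is extended, so optimality gives the claim. If $D'$ contains all points of $A$, then $g_\mu(D')=0$. □

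**Definition 2 (Anchors, boxes and gaps).** The *anchor* of a cut is a positive neighbour of its threshold, the lower one if both are positive. Move every threshold to its anchor, keeping the anchor on its original side. This turns the cell of each node into a *box* containing the same training points. The volume of a node means the volume of its box.

The *gap* of a cut is the part of the node's box lying strictly between the two neighbours in the cut coordinate. The *bounding cuts* of a node are the last cuts on its path that bound it from above or from below in each coordinate. There are at most $2d$ of them.

**Theorem 2.** (a) Each positive anchors at most $2d$ cuts.

(b) Gaps of cuts in the same coordinate are disjoint.

(c) Up to a null set, the cell and the box of a node differ only within the gaps of its bounding cuts.

Proof: (a) After a cut immediately above a point, that point is the highest in this coordinate in all later nodes containing it. No second such cut is possible. The same holds for cuts below it.

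(b) Unrelated nodes have disjoint boxes. A descendant's gap lies between two points that are on the same side of the ancestor's gap.

(c) Suppose $x$ is in exactly one of the two sets. Take the first cut on the path at which the original and moved thresholds disagree about $x$. Then $x$ lies in the gap of that cut, beyond all points of the child on the path. A later cut bounding the node in the same direction would exclude $x$ from both sets. So this cut is a bounding cut. □

### 3.1 The upper part of a tree

A *selection* is a set of nodes, each labelled with one of $2d$ symbols. The next theorem lets us treat the boxes of a small selection as if they had been fixed in advance.

**Theorem 3.** To every selection of $r$ nodes one can attach a set $I$ of at most $8dr$ anchors. They belong to cuts at proper ancestors of selected nodes, and they include the anchors of all bounding cuts of selected nodes. Moreover, for every $\beta>0$ there is $\alpha=\alpha(\beta,d)>0$ with the following property.

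Let $\mathcal B(I,\mathcal F)$ be events indexed by finite sets $I$ of weighted points and labelled families $\mathcal F$ of boxes. They may depend on the Poisson data and on independent random seeds. Suppose each has probability at most $e^{-\beta P}$. Then w.o.p., for every selection of at most $\alpha P$ nodes, with boxes $\mathcal F$ and attached set $I$, the data with $I$ removed do not belong to $\mathcal B(I,\mathcal F)$.

Proof: Retain the root, the selected nodes, the nodes where paths to selected nodes branch, and the children of these branching nodes. This gives at most $4r$ nodes. Between consecutive retained nodes, keep only the last cut in each of the $2d$ directions, in the original order.

Each kept cut now acts on a box containing its original box, and hence its anchor. We obtain a tree with at most $8dr$ cuts that has all selected boxes among its nodes. Let $I$ be its set of anchors.

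Given $I$, this tree is determined by its shape, the coordinate and anchor side of each cut, and the number of points of $I$ in each leaf. So there are at most $C^q$ labelled families coming from trees with at most $q$ cuts, where $C=C(d)$.

Take $q=8d\alpha P\le P$. The multivariate Mecke formula (Last and Penrose, 2017) says that an expected sum over $i$-element subsets of the positives equals $1/i!$ times an integral over $i$ weighted points, with the remaining points forming a fresh copy of the process. The failure probability is therefore at most
$$C^q e^{-\beta P}\sum_{i\le q}\frac{P^i}{i!}\le \Big(\frac{CeP}{q}\Big)^q e^{-\beta P}.$$
For small $\alpha$ this is at most $e^{-\beta P/2}$. □

We call the points outside $I$ *free*. In each application, $\mathcal B(I,\mathcal F)$ is taken to be empty if $(I,\mathcal F)$ lacks a property that the actual selection has, such as disjointness or a bound on its size.

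**Theorem 4.** For every $\delta>0$ there is $\alpha=\alpha(\delta,d)>0$ such that w.o.p.:

(a) the gaps of any set of at most $\alpha P$ cuts have total volume at most $\delta P/\lambda$;

(b) the boxes of any set of at most $\alpha P$ leaves, each containing a positive, have total volume at most $\delta\ell P/\lambda$.

Proof: (a) Treat each coordinate separately. For each cut, select the child that does not contain the anchor, and label the face along which the gap lies. For a fixed family of $r\le\alpha P$ boxes, consider the event that there are disjoint slabs along these faces, free of negatives, of total volume above $\delta P/(d\lambda)$.

Put $u=\lfloor\delta P/(2d)\rfloor$. For small $\alpha$, the slabs can be shrunk so that their volumes are multiples of $1/\lambda$ with sum $u/\lambda$. There are at most $\binom{u+r}{r}\le e^{u/2}$ choices of these volumes. Each choice is free of negatives with probability $e^{-u}$. Apply Theorems 2(b) and 3.

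(b) These leaves contain at most $\ell\alpha P$ negatives. A fixed region of volume above $\delta\ell P/\lambda$ has so few with probability at most $e^{-\delta P/8}$, provided $\alpha\le\delta/2$. Apply Theorem 3. □

**Definition 3 (Blocks).** Let $K>s\ge1$. Stop the tree at nodes of volume at most $K$. The leaves of the stopped tree whose volume exceeds $s$ are *blocks*. Its other leaves are *chips*. There are at most $P/s$ blocks.

Theorem 3 would be of little use if the tree consumed large nodes by cutting off one chip after another. We now rule this out.

**Theorem 5.** For every $s\ge1$ and $\delta\in(0,1)$ there is $K=K(s,\delta,d)$ such that w.o.p. the chips have total volume at most $\delta P$. The constant $K$ does not depend on $\eta$, $k$ or $\ell$.

Proof: Put $\gamma=\delta/16$ and $\sigma=\delta/(16d)$. The *mass* of a set of points is its value of $a+t$.

*Step 1: a statement on the line.* Consider the same Poisson data on the real line. We find $L>s+1$, independent of $\eta$, and an event of probability at least $1-\gamma$, determined by the window $[-s,L]$, that excludes the following situation.

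> (∗) After extra points of total mass below 1 are added to the window, some interval $J$ has these properties. It meets $[0,1]$, contains a point, and has length in $[\sigma,s]$. For some $\mu\ge0$, it satisfies $g_\mu(J)\ge g_\mu(J')$ for every extension $J'$ of $J$ to the right within the window.

First choose $\Gamma\ge1$ so that, with probability at least $1-\gamma/3$, the values $a$ and $t$ of $[-s,s+1]$ are at most $\Gamma$, and every subinterval of length $\sigma$ has $\max(t,\eta)\ge1/\Gamma$. This is possible uniformly in $\eta$. For small $\eta$, the last condition follows from Chebyshev's inequality on finitely many intervals of length $\sigma/3$. For the other $\eta$, it is automatic when $\Gamma$ is large.

In situation (∗) we then have $t(J)\ge1/\Gamma$, and so $\sqrt{g_\mu(J)}\le(\Gamma+1)^{3/2}(1+\mu)$. Let $a_x,t_x$ be the values of $[0,x]$ without the extra points. They differ by at most $\Gamma+1$ from the values of the extension of $J$ to $x$. Hence, for some $\Gamma_1=\Gamma_1(\Gamma,\omega)\ge1$,

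$$|a_x-\mu t_x|\le\Gamma_1(1+\mu)\sqrt x\quad\text{whenever } s+1\le x\le L \text{ and } t_x\le2\omega x. \tag{1}$$

Next, $a_x-t_x$ is a centred compound Poisson process. Its variance per unit length is $(1-\eta)\mathbb EW^2\ge1/2$, and the third absolute moment of its jump measure is at most $2\mathbb EW^3$. After rescaling, its finite-dimensional distributions therefore approach those of Brownian motion, uniformly in $\eta$.

Brownian motion satisfies $\sup_{i\in\mathbb N}|B_i|/\sqrt i=\infty$ almost surely. So there is a finite set $\mathcal X\subset[s+1,\infty)$, independent of $\eta$, such that with probability at least $1-\gamma/3$ some $x\in\mathcal X$ satisfies

$$t_x\le2\omega x\quad\text{and}\quad |a_x-t_x|>4\Gamma_1\sqrt x. \tag{2}$$

Finally, take $L>\max\mathcal X$ large. With probability at least $1-\gamma/3$, we have $|a_L-t_L|\le L^{2/3}$ and $\omega L/2\le t_L\le2\omega L$. Then (1) at $x=L$ forces $|\mu-1|=O(L^{-1/3})$. For large $L$, this gives $\mu\le2$ and $|\mu-1|t_x\le\sqrt x$ at the point $x$ of (2). Now (1) gives $|a_x-t_x|\le4\Gamma_1\sqrt x$, contradicting (2).

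*Step 2: runs and slabs.* Take $K\ge16s^2$. Call a cut *heavy* if both children have volume above $\sqrt K$. There are at most $P/\sqrt K$ heavy cuts.

The other cuts at nodes of volume above $K$ form downward paths through the larger children. Each path begins at the root or at a child of a heavy cut. Divide each path into *runs*, closing a run once it has removed volume at least $\sqrt K$. For large $P$ there are at most $4P/\sqrt K$ runs. Every chip is removed during a run.

A run leads from a box $R$ to a box $R'\subset R$, where $|R|>K$ and $|R\setminus R'|\le2\sqrt K$. The sets $R\setminus R'$ of different runs are disjoint. The points of $R$ outside $R'$ in exactly one coordinate form $2d$ *slabs*. Those outside in two or more coordinates form the *corner*. Each side of $R$ loses a fraction at most $2\sqrt K/|R|$, so the corner has volume at most $2d^2$.

Parametrize each slab by volume, measured from the face of $R$. The chips removed at this face project to disjoint intervals. Since $|R'|\ge|R|/2$, the length of each interval lies between half the chip's volume and its volume.

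A *site* is an interval $[i,i+1]$ of a slab, with $i$ an integer. Its window is $[i-s,i+L]$. Select the first and last nodes of all runs, and label the first ones. This selection determines all slabs and corners, since $R'$ is the maximal selected box strictly inside $R$. Call a site *good* if:

- its window lies within the slab;
- the free points of the slab satisfy the event of Step 1 in this window;
- the corner points of the run and the points of $I$ in the slab that project into the window have total mass below 1.

The interval of a chip of volume at least $2\sigma$ cannot meet a good site. Indeed, the chip's parent lies between $R'$ and $R$. So the chip and its extensions contain all slab points in their range, together with some corner points. Theorem 1(b) would then give (∗).

*Step 3: counting.* Put $M=\lceil s+L\rceil+2$. The first condition fails for at most $M$ sites per slab.

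For a fixed selection, at most $P$ sites satisfy the first condition. Each fails the second with probability at most $\gamma$. These sites can be divided into $M$ classes with disjoint windows. By Hölder's and Hoeffding's inequalities, more than $2\gamma P$ of them fail with probability at most $e^{-2\gamma^2P/M}$.

The mass of a fixed region of volume $v$ satisfies $\mathbb Ee^{\text{mass}}\le e^{Cv}$, uniformly in $\eta$. The corners have total volume $O(P/\sqrt K)$. So for large $K$, their free mass exceeds $\gamma P/(dM)$ with probability at most $e^{-\gamma P/(2dM)}$. Each point projects into at most $dM$ windows. Outside this event, the third condition therefore fails for at most $\gamma P+dM\,\#I$ sites.

Both exponents are independent of $K$, and the selection has $O(P/\sqrt K)$ nodes. For large $K$, Theorem 3 shows that w.o.p. at most $4\gamma P$ sites are not good. Chips of volume at least $2\sigma$ thus have total volume at most $8\gamma P=\delta P/2$.

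Each cut creates at most one chip, so there are at most $4dP$ chips by Theorem 2(a). Those of volume below $2\sigma$ contribute at most $\delta P/2$. □

**Definition 4 (Tame blocks).** Given $N$ and $\varphi\in(0,1)$, a block is *tame* if:

- its volume is at most $K$;
- its closure contains at most $N$ positives;
- in every coordinate, each interior positive is at least $\varphi$ times the side length away from both faces and from all other positives in the closure.

**Theorem 6.** For every $\delta\in(0,1)$ and every $s\ge s_0(\delta,d)$, there are $K,N,\varphi$ depending only on $\delta,s,d$ with the following property. If $\lambda\ge\ell$, then w.o.p. all but $\delta P$ positives are interior points of tame blocks.

Proof: Take $K$ from Theorem 5 with $\delta/8$. Select all blocks, and label those of volume above $K$ that contain a positive. The labelled blocks are leaves. By Theorem 4(b), their total volume is at most $\delta P/8$ for large $s$.

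The labelled blocks and the chips form a region of volume at most $\delta P/4$ that is determined by the selection. By the Poisson tail bound and Theorem 3, it contains at most $\delta P/2$ free positives. Also $\#I\le8dP/s\le\delta P/4$.

No point of $I$ is interior to a block. Every positive on the boundary of a block is in $I$, and each block has at most $2d$ of these.

Fix a box of volume at most $K$ and its boundary points. Define its *loss* as the number of its free positives if it is not tame, and zero otherwise. By taking $N$ large and then $\varphi$ small, we make the probability that it is not tame as small as we wish. Cauchy–Schwarz then gives $\mathbb Ee^{\text{loss}}\le2$.

For a fixed disjoint family, the total loss thus exceeds $\delta P/4$ with probability at most $2^{P/s}e^{-\delta P/4}$. For large $s$, Theorem 3 applies. Adding the three counts proves the claim. □

### 3.2 The lower part of a tree

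**Definition 5 (Pinched positives).** A positive $z$ is *pinched* if it anchors two cuts in the same coordinate. The second cut leaves it alone in a leaf. Consider the $(d-1)$-dimensional cross-sections, perpendicular to this coordinate, of the boxes on which the two cuts act. Let $\rho_z\le1$ be the ratio of the second to the first.

We will see that a pinched positive receives volume about $(1+\rho_z)/(2\lambda)$. The next theorem is the only place where $k<d$ is used.

**Theorem 7.** There is $c_1=c_1(d)\in(0,1)$ such that, if $k<d$ and $\lambda\ge\ell$, then w.o.p.
$$\sum_{z\text{ pinched}}\frac{1+\rho_z}{2}\le(1-c_1)P .$$

Proof: Apply Theorem 6 with $\delta=1/4$ and $s=s_0$, so that $N$ and $\varphi$ depend only on $d$. There are w.o.p. at least $3P/4$ positives, so at least $P/(2N)$ tame blocks have an interior positive. Condition on the data and the stopped tree, and choose one such positive $z$ in each of these blocks. It has not yet anchored a cut.

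Call $z$ *delayed* if, at every later node on its path, the $k$ coordinates drawn omit that of the latest cut anchored at $z$, whenever such a cut exists. By Theorem 2(a), the path has at most $2dN$ cuts inside the block. Each omission has conditional probability $1-k/d\ge1/d$. So $z$ is delayed with probability at least $d^{-2dN}$, independently over blocks. Hence w.o.p. at least $d^{-2dN}P/(4N)$ positives are delayed.

If a delayed $z$ is pinched, it anchors a cut in another coordinate between its two pinching cuts. That cut removes the part of the box between $z$ and a face. This face is a face of the block or passes through another positive of the block. By tameness, the side shrinks by a factor of at most $1-\varphi$. Thus $\rho_z\le1-\varphi$.

Every delayed positive therefore contributes at most $1-\varphi/2$ to the sum, and every other positive at most 1. Put $c_1=\varphi d^{-2dN}/(16N)$. There are w.o.p. at most $(1+c_1)P$ positives, and the claim follows. □

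We can now prove the main result.

**Theorem 8.** For every $d\ge2$ there is $c=c(d)>0$ with the following property. For every $\ell\ge1$ there is $\eta_0=\eta_0(d,\ell)>0$ such that, if $1\le k<d$ and $0<\eta\le\eta_0$, then
$$\Pr\big[V>(1-c)\eta\big]\le e^{-\beta b}$$
for some $\beta>0$ and all large $b$.

Proof: *Step 1: constants.* Put $\varepsilon=c_1/10$. Take $\alpha$ from Theorem 4 with $\varepsilon/\ell$ in place of $\delta$. Choose $\delta\in(0,1/2)$ so that $4d\delta\le\alpha$ and

$$\frac{(1+\delta)^{d-1}}{1-\delta}\,(1-c_1+\delta)\le1-c_1+\varepsilon . \tag{3}$$

Choose $s\ge s_0(\delta,d)$ so large that $2d/s\le\alpha$, that $2^{1/s}\le e^{\delta/2}$, and that Theorem 3 applies to $P/s$ nodes with exponent $\delta^2/4$. Take $K,N,\varphi$ from Theorem 6. None of these constants depends on $\eta$.

Call a box $B$ *dense* if every sub-box $D$ with $|D|\ge\delta\varphi^d|B|$ contains at least $(1-\delta)\lambda|D|$ negatives. By the uniform law of large numbers for boxes, we can choose $\eta_0$ so that, for $\eta\le\eta_0$, a fixed box of volume in $[1,K]$ is dense with probability at least $1-e^{-N}$. We also require $(1-\delta)\lambda\varphi^d>\ell$, which implies $\lambda\ge\ell$.

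Select the blocks. For a fixed family and given positives, the tame boxes that are not dense contain more than $\delta P$ interior positives with probability at most $2^{P/s}e^{-\delta P}$, as in Theorem 6. So by Theorems 3 and 6, w.o.p. all but $2\delta P$ positives are interior points of dense tame blocks. Call these positives *regular*.

*Step 2: what the tree sees.* Given the stopped tree, the blocks use independent randomness. We may therefore generate the subtree of the $i$-th block, in lexicographic order, from the $i$-th of a sequence of independent seeds. This defines the subtrees for any fixed pair $(I,\mathcal F)$, as Theorem 3 requires. Fix such a pair.

The coordinates of the positives in the closure of a tame block divide it into a grid. Condition on the positives, their weights, the seeds, and the number and total weight of the negatives in each grid cell.

By Theorem 1(a), this information determines all anchors and boxes in the subtree. The reason is that every possible optimal split divides a grid box into two grid boxes. Under the conditioning, the negatives remain independent and uniform within their grid cells.

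Call a tame block *grid-dense* if the density condition holds for its grid boxes. This property is determined by the conditioning, and dense tame blocks have it.

Let $z$ be an interior positive of a grid-dense block $B$. Until $z$ is pinched, every side of its box is at least $\varphi$ times the corresponding side of $B$. So the box contains more than $\ell$ negatives and must be split. Hence $z$ is eventually pinched.

*Step 3: the two gaps.* Consider one of the two cuts that pinch $z$. Let $Q$ be the part of the node's box between $z$ and the next grid hyperplane, on the side of the gap. Then $Q$ is a grid box with $|Q|\ge\varphi^d|B|$. It therefore contains $q\ge(1-\delta)\lambda|Q|$ negatives.

The distances of these negatives from the hyperplane through $z$, divided by the width of $Q$, are independent and uniform on $[0,1]$. Let $\xi$ be $q$ times their minimum. Then

$$(1-\delta)\,\lambda\,|\text{gap}|\le\xi\qquad\text{and}\qquad\Pr[\xi>x]\le e^{-x}. \tag{4}$$

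Write $\xi_z$ and $\xi'_z$ for these variables at the first and second cuts.

Variables belonging to different blocks, coordinates or grid intervals are independent. At most two belong to the same grid interval, one measured from each end. One of them is increasing and the other decreasing in the same independent uniform variables. By the inequality of Harris (1960), the expected product of their increasing exponentials is at most the product of the expectations.

By (4), $\mathbb Ee^{u(\xi-1)}\le e^{-u}/(1-u)\le e^{u^2}$ for $0\le u\le1/2$. Put
$$Z=\frac12\sum_z\big(\rho_z(\xi_z-1)+\xi'_z-1\big),$$
where $z$ ranges over the interior positives of grid-dense blocks. The ratios $\rho_z$ are fixed by the conditioning. When there are at most $2P$ terms, we get $\mathbb Ee^{\theta Z}\le e^{\theta^2P}$ for $0\le\theta\le1$. Taking $\theta=\delta/2$ gives $\Pr[Z>\delta P]\le e^{-\delta^2P/4}$.

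Theorem 3 transfers this bound to the actual blocks. Together with Theorem 7, it gives w.o.p.

$$\sum_{z\text{ regular}}\frac{\rho_z\xi_z+\xi'_z}{2}\le(1-c_1+\delta)P . \tag{5}$$

*Step 4: adding the volumes.* Let $z$ be regular, with block $B$. In the pinching coordinate, the width of its leaf cell is half the sum of the widths of the two gaps.

Since $B$ is dense, every gap on the path of $z$ inside $B$ has width at most $\delta\varphi$ times the corresponding side of $B$. So within $B$, each other side of the leaf cell is at most $1+\delta$ times the side of the leaf box. By (4), the part of the leaf cell inside $B$ has volume at most
$$\frac{(1+\delta)^{d-1}}{(1-\delta)\lambda}\cdot\frac{\rho_z\xi_z+\xi_z'}{2}.$$
By (3) and (5), these parts have total volume at most $(1-c_1+\varepsilon)P/\lambda$.

By Theorem 2(c), the remaining volume of leaf cells containing positives lies in three sets:

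- the gaps of the at most $2dP/s$ bounding cuts of blocks;
- the boxes of the at most $2\delta P$ leaves containing a positive that is not regular;
- the gaps of the at most $4d\delta P$ bounding cuts of those leaves.

By Theorem 4, each set has volume at most $\varepsilon P/\lambda$. Dividing by $P$ to return to the unit cube, we obtain
$$V\le\frac{1-c_1+4\varepsilon}{\lambda}=\Big(1-\frac{3c_1}{5}\Big)\frac{\eta}{1-\eta}.$$
After decreasing $\eta_0$, this is at most $(1-c)\eta$ with $c=c_1/2$. □

### 3.3 Majority voting and weighted majority voting

By Theorem 8, almost all trees err in the same direction, so combining them cannot cancel the error. In the next two corollaries, the parameters are as in Theorem 8 and $b=b_n\to\infty$. Both corollaries hold for fractional scores and for hard votes.

**Corollary 8.1.** Let $F$ be the average of $m=m_n$ trees, where $1\le m\le\infty$. Then
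$$\liminf_{n\to\infty}\ \mathbb E\int(F-\eta)^2\ge c^2\eta^2 .$$

Proof: We have $\mathbb E\int F\le\mathbb EV\le(1-c)\eta+o(1)$. Apply Jensen's inequality. □

**Corollary 8.2.** With probability at least $1-me^{-\beta b}$, every convex combination $F$ of the $m$ trees has the following properties.

(a) $\int(F-\eta)^2\ge c^2\eta^2$.

(b) $F<(1-c/2)\eta$ on a set of volume at least $c/2$.

Proof: By a union bound, every tree has $\int h\le(1-c)\eta$, and hence so does $F$. Jensen's inequality gives (a). Markov's inequality gives (b), since $(1-c)/(1-c/2)\le1-c/2$. □

Part (b) affects decisions. If the misclassification costs put the decision threshold at $(1-c/2)\eta$, the optimal rule predicts the positive class everywhere. The forest makes the opposite decision on a fixed fraction of the space.

**Theorem 9.** Let $1\le k<d$ and $b_n\to\infty$. Let $F$ be the average score of any number of trees with node size $\ell_n$. Then $F$ is consistent for every $\eta\in(0,1)$ if and only if $\ell_n\to\infty$.

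Proof: If $\ell_n$ does not tend to infinity, it is constant along a subsequence, and Corollary 8.1 applies.

Suppose $\ell_n\to\infty$. By exchanging the labels, we may assume $\eta\le1/2$. By Jensen's inequality, it is enough to treat one tree. Fix $\delta$, take $s$ large, and take $K$ from Theorem 5.

A block that is not a leaf has volume at most $K$ and size above $\ell_n$. Such blocks have total volume at most $Kb_n/\ell_n=o(P)$. By Theorems 2(c), 4(a) and 5, all but $2\delta P+o(P)$ of the volume lies in both the box and the cell of a block that is a leaf.

For fixed disjoint boxes $B$ and fixed signs, the sums
$$\sum_B\pm\big(a(B)-t(B)\big)\qquad\text{and}\qquad\sum_B\pm\big(t(B)-\omega|B|\big)$$
are centred compound Poisson variables. Each exceeds $\delta P$ with probability at most $e^{-\beta P}$, where $\beta=\beta(\delta)$. Apply Theorem 3, with the signs as labels.

The points of $I$ have total weight at most $\delta P$ w.o.p. when $s$ is large. Indeed, for a large constant $W_0$, the positive weights above $W_0$ sum to at most $\delta P/2$ w.o.p., and the other points of $I$ contribute at most $8dW_0P/s$. Hence
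$$\sum_B\Big(|a(B)-t(B)|+\big|t(B)-\omega|B|\big|\Big)\le4\delta P .$$

A leaf $B$ has score $h_B=\eta\,a(B)/t(B)$. Therefore
$$\omega|B|\,|h_B-\eta|\le|a(B)-t(B)|+\big|t(B)-\omega|B|\big| .$$
On the unit cube, it follows that $\int|h-\eta|\le6\delta+o(1)$ with probability tending to one. Since $\delta$ is arbitrary and $|h-\eta|\le1$, the tree is consistent. □

## 4 Discussion

### 4.1 Answers to the questions

*Question 1: With unlimited data and trees, does the forest attain the smallest possible distance?*

No. Corollary 8.1 covers the bootstrap with the classical defaults, for every $d\ge2$. These are $k=\lfloor\sqrt d\rfloor$ and $\ell=1$ for classification, and $k=\max(1,\lfloor d/3\rfloor)$ and $\ell=5$ for regression. The regression function is constant and the noise is bounded. So no assumption of smoothness, sparsity or additivity can by itself yield consistency.

*Question 2: Does subsampling help?*

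No. Theorem 8 holds for every bag size tending to infinity. Small bags reduce the variance of the forest, but this error is a bias. In particular, the theorem of Scornet, Biau and Vert for fully grown trees has no unconditional extension to bounded noise when $k<d$.

*Question 3: Does selecting or reweighting the trees help?*

Not with convex weights and a subexponential number of trees. In the geometry of Wu and Ding, all component classifiers lie in one half-space that is separated from the true probabilities. Their convex hull lies there too, however diverse they are. The weights in Corollary 8.2 may even depend on the true distribution.

*Question 4: Which parameter has to change?*

With $k<d$, the node size must tend to infinity. In this model, Theorem 9 shows that any rate of growth is enough.

### 4.2 Scope of the results

The constants $c$ and $\eta_0$ given by the proof are very small, and we have not measured the bias experimentally. The lower bounds concern scores, regression and cost-sensitive decisions. They do not show that the vote at threshold $1/2$ has suboptimal accuracy. They also do not cover $k=d$, entropy splitting, or weights whose sum may exceed one. Symmetric noise, such as Gaussian noise, is not covered either.

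## 5 Conclusions

We have shown that Breiman's random forest, with its default parameters, is inconsistent in Euclidean distance in every dimension $d\ge2$. It underestimates a rare class by a constant factor. In the proof, this deficit comes from the random choice of features, the device that the forest uses to create diversity.

The argument analyses the actual CART splits, with no honesty, balance or depth restriction. Theorems 3 and 5 make this possible and may be useful for other adaptive trees. The main remaining questions are the size of the bias, consistency under symmetric noise, and consistency of the majority vote under equal misclassification costs.

## References

- Arnould, L., Boyer, C. and Scornet, E. (2023). Is interpolation benign for random forest regression? *AISTATS*.
- Biau, G., Devroye, L. and Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *JMLR* 9.
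- Biau, G. and Scornet, E. (2016). A random forest guided tour. *TEST* 25.
- Breiman, L. (2001). Random forests. *Machine Learning* 45.
- Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.
- Cattaneo, M., Klusowski, J. and Tian, P. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. Preprint.
- Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50.
- Fayyad, U. and Irani, K. (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning* 8.
- Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
- Klusowski, J. and Tian, P. (2024). Large scale prediction with decision trees. *JASA* 119.
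- Larsen, K. G. (2023). Bagging is an optimal PAC learner. *COLT*.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *JASA* 101.
- Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Manuscript.
- Phelps, N., Lizotte, D. and Woolford, D. (2025). Towards understanding the bias in decision trees. Preprint.
- Rawal, D. and Zhivotovskiy, N. (2026). Majority-of-three is optimal. arXiv:2606.13614.
- Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics* 43.
- Tang, C., Garreau, D. and von Luxburg, U. (2018). When do random forests fail? *NeurIPS*.
- Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *JASA* 113.
- Wu, S. and Ding, W. (2021). A dataset-level geometric framework for ensemble classifiers. arXiv:2106.08658.
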